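# Linear Single-Pass Contrastive Learning Attains the Optimal Error Rate on Both Homophilic and Heterophilic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-pass graph contrastive learning (SP-GCL; Wang et al., 2023) takes the positives of a node to be its nearest neighbors in the embedding being trained. Its performance guarantee depends on the label purity of these pairs, on an eigenvalue of the graph they form, and on the norm of the learned weights. All three are outcomes of training, so the guarantee leaves open whether minimizing the loss is useful. We remove all three for a linear graph convolution with normalized output. Consider a non-degenerate model with $N$ nodes, $c$ classes, degrees of order $D$, embedding dimension $K$ and $k$ positives per node. We prove that every near-minimizer admits a linear classifier with squared error $O(1/D+(k/N)^{2/(K-c)})$, with a constant independent of the feature dimension. On large graphs this gives squared error $O(1/D)$ and misclassification rate $e^{-\Omega(D)}$, and both orders are optimal. For Gaussian features, the squared risk is asymptotically equal to that of the best supervised linear graph convolution. We also show that the guarantee is false for unconstrained embeddings and for ReLU encoders.

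## 1 Introduction

Most graph contrastive methods compare two views of a node. SP-GCL (Wang et al., 2023) uses one view and pairs each node with the nodes closest to it in the current embedding. These pairs form the *transformed graph*. The main theorem of that paper (its Theorem 3) bounds the downstream squared error of a minimizer by an expression of the form

$$
\frac{\bar\phi}{\hat\lambda_{K+1}}+O\left(\frac{\|W\|_F^2}{D\,\hat\lambda_{K+1}}\right). \tag{1}
$$

Here $\bar\phi$ measures the proportion of positive pairs with different labels, $\hat\lambda_{K+1}$ is a normalized Laplacian eigenvalue of the transformed graph, and $W$ is the learned weight matrix.

However, no estimate of these quantities accompanies (1), and the eigenvalue is a real obstacle. For fixed $k$ and $K$, nearest-neighbor graphs of distinct points have sublinear separators (Miller et al., 1997), so $\hat\lambda_{K+1}\to0$ as $N\to\infty$. Moreover, an encoder that outputs pure noise also has close positive pairs, because it chooses them itself. This leads to the question:

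> *Does minimizing a loss that selects its own positives force the representation to encode the labels, and how accurately?*

We answer it for a linear graph convolution followed by the $\ell_2$ normalization used in SP-GCL. The negative term forces the embeddings to be isotropic. The positive term then measures the volume they occupy. An isotropic embedding can have small volume only if it contains $c$ nearly noiseless directions, and these directions determine the label. Our contributions are as follows.

- **A guarantee with no learned quantity on the right-hand side** (Theorem 1). It holds for every $k\ge1$, with the positives reselected for every $W$. On large graphs the misclassification bound is exponential in the degree, whereas (1) is at best of order $1/D$ for weights of constant norm.
- **The sharp constant for Gaussian features** (Theorem 2). Near-minimizers recover the Fisher subspace and match supervised learning up to a factor $1+o(1)$.
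- **Matching limits** (Propositions 1 and 2). Both rates are optimal in $D$, and the restriction on the encoder cannot simply be dropped.

## 2 Related Work

**Guarantees for contrastive learning.** Bound (1) derives from HaoChen et al. (2021). Following Saunshi et al. (2022), HaoChen and Ma (2023) replace the eigenvalue by an expansion parameter of the encoder class. Bansal et al. (2025) show that linear contrastive learning finds the Fisher subspace of a Gaussian mixture, which is the closest result to our Theorem 2. In these works the positive pairs come from a fixed distribution that is assumed to carry label information. No such distribution is supplied here.

**Heterophilic graphs.** Baranwal et al. (2021), Ma et al. (2022) and Wang et al. (2024) study when aggregation separates the classes. They do not ask whether an unsupervised loss finds the separating directions. Xiao et al. (2023) bound the error of a different augmentation-free loss in terms of two-hop homophily.

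**Projection pursuit and radial isotropy.** Searching for low-entropy projections is a classical idea (Huber, 1985), and moment-based indices can recover the linear discriminant without labels (Peña and Prieto, 2001; Radojičić et al., 2021). Nearest-neighbor distances estimate Rényi entropies (Leonenko et al., 2008; Penrose and Yukich, 2011). Our analysis reads SP-GCL as a method of this kind. We also use radial isotropic position (Tyler, 1987; Forster, 2002). Our conditioning argument for it is a variant of those of Hardt and Moitra (2013) and Artstein-Avidan et al. (2020).

## 3 Preliminary

**Notation.** Fix an undirected graph on $N$ nodes with labels $y_i\in[c]$, where $c\ge2$, and class proportions $\pi_y$. Node $i$ has a neighborhood $\mathcal N(i)$, which may contain $i$, and degree $d_i=|\mathcal N(i)|$. Its feature is $x_i\in\mathbb R^F$, and its aggregated feature is

$$h_i=\frac1{d_i}\sum_{j\in\mathcal N(i)}x_j .$$

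Probabilities refer to the features, given the labeled graph. We write $\operatorname{avg}_i$ for the average over all nodes and $\operatorname{frac}\{\cdot\}$ for the fraction of all nodes with a property. Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $e_y$ is the one-hot vector of class $y$.

Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the embedding dimension $K$ and on a parameter $\kappa\ge1$ used in the assumptions below.

**Homophilic and heterophilic graphs.** Let $\hat P_i\in\mathbb R^c$ list the label frequencies in $\mathcal N(i)$. The graph is homophilic if $\hat P_i(y_i)$ is typically large and heterophilic if it is typically small. We allow both.

## 4 Theoretical Analyses

We first show that aggregated features are concentrated, but not excessively so (Lemma 1). We then bound the optimal loss from above (Lemma 2) and the loss of every encoder from below (Lemma 3). Comparing the two gives the guarantee. All proofs are in the Appendix.

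### 4.1 Analysis of Aggregated Features

**Assumption 1 (Graph).** There are $D\ge1$ and probability vectors $P_1,\dots,P_c$ such that:

1. $D\le d_i\le\kappa D$ for all $i$, and $|\mathcal N(i)\setminus\mathcal N(j)|\ge D/\kappa$ for all $i\ne j$.
2. $\operatorname{avg}_i\exp(D|\hat P_i-P_{y_i}|^2/\kappa)\le\kappa$.

**Assumption 2 (Features).** The features are independent, and the law of $x_i$ depends only on $y_i$ and has mean $\mu_{y_i}$. After some invertible linear change of coordinates:

1. $\mathbb E\exp\big((u^\top(x_i-\mu_{y_i}))^2/\kappa\big)\le2$ for all unit $u$. Every orthogonal projection of $x_i$ of dimension at most $K$ has density at most $\kappa$.
2. $|\mu_y|\le\kappa$ for all $y$. The matrix $M=[m_1,\dots,m_c]$, where $m_y=\sum_bP_y(b)\mu_b$, has smallest singular value at least $1/\kappa$.

**Remark.** Wang et al. (2023) draw the neighbors' labels independently from $P_{y_i}$. By Hoeffding's and Markov's inequalities, Assumption 1.2 then holds with any prescribed probability below one, for a suitable constant $\kappa$. Assumption 1.1 holds with high probability in stochastic block models with fixed class proportions, comparable edge probabilities, and mean degree between a large multiple of $\log N$ and $\sqrt N$.

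Assumption 2.1 covers bounded features with bounded densities, and Gaussian features with any common nonsingular covariance. If $M$ did not have full rank, no linear map could send each $m_y$ to $e_y$. A linear encoder absorbs the change of coordinates, so the learner need not know it. We work in these coordinates throughout.

Put

$$s=D^{-1/2},\qquad \xi_i=\frac{h_i-m_{y_i}}{s},\qquad \varepsilon=D\sqrt{\frac{F\log N}{N}} .$$

From now on, *with high probability* means with probability at least $1-CD^2/N$, provided that $\varepsilon\le1/C$.

**Lemma 1 (Two-Sided Concentration).** Under Assumptions 1 and 2, with high probability, the following hold for all unit $u$, all $w\in\mathbb R^F$ and all $\lambda,\theta>0$:

$$\operatorname{avg}_i(u^\top\xi_i)^2\le C, \tag{2}$$

$$\operatorname{frac}\{|u^\top\xi_i|\ge\lambda\}\le Ce^{-\lambda^2/C}+C\varepsilon, \tag{3}$$

$$\operatorname{frac}\big\{|w^\top h_i|<\theta\,(|w^\top m_{y_i}|+s|w|)\big\}\le C(\sqrt\theta+\varepsilon). \tag{4}$$

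### 4.2 Single-Pass Graph Contrastive Loss

An *encoder* is a matrix $W\in\mathbb R^{F\times K}$ whose outputs $H_i=W^\top h_i$ are all nonzero. As in the SP-GCL algorithm, the loss is evaluated on normalized embeddings $Z_i=H_i/|H_i|$, and $H_i$ is passed to the downstream classifier.

Fix $1\le k<N$. Let $S_i$ consist of the $k$ nodes $j\ne i$ with the largest $Z_i^\top Z_j$. The loss of Wang et al. (2023) is

$$\mathcal L(W)=-\frac{2}{Nk}\sum_i\sum_{j\in S_i}Z_i^\top Z_j+\frac1{N^2}\sum_{i,j}(Z_i^\top Z_j)^2 .$$

Ties do not affect its value. Since $\Sigma(W)=\operatorname{avg}_iZ_iZ_i^\top$ has trace one,

$$\mathcal E(W):=\mathcal L(W)+2-\frac1K=\mathcal A(W)+\Big\|\Sigma(W)-\frac IK\Big\|_F^2,\qquad \mathcal A(W)=\frac1{Nk}\sum_i\sum_{j\in S_i}|Z_i-Z_j|^2 .$$

Let $\mathcal E^*=\inf_W\mathcal E(W)$.

**Assumption 3 (Width).** $c+3\le K\le F$, and $\min_y\pi_y\ge1/K+1/\kappa$.

Write $n=K-c\ge3$ and $p=K-1$. Define a volume function $v$ and a radius $r\in(0,1)$ by

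$$v(\rho)=\rho^{n}\min\{1,\rho/s\}^{c-1},\qquad v(r)=k/N .$$

Let $B_0=M(M^\top M)^{-1}$, and fix $Q_0\in\mathbb R^{F\times n}$ with orthonormal columns and $Q_0^\top M=0$.

**Lemma 2 (Reference Encoder).** Under Assumptions 1–3, with high probability there is a matrix $T_0$ with $\|T_0\|,\|T_0^{-1}\|\le C$ such that $W_{\rm ref}=[B_0,Q_0/s]\,T_0^\top$ has the following properties.

1. $\Sigma(W_{\rm ref})=I/K$.
2. The distance $R_i$ from $Z_i$ to its $k$-th nearest neighbor satisfies $\operatorname{frac}\{R_i>\lambda r\}\le C\lambda^{-5/2}$ for all $\lambda\ge1$.

In particular, $\mathcal E^*\le Cr^2$.

Scaling $W$ and rotating its output preserve the loss and the column space. We may therefore assume that $W$ is *standard*: its columns $w_l$ are orthogonal, the noise levels $t_l=s|w_l|$ are nonincreasing, and $\max\{t_1,\max_y|W^\top m_y|\}=1$. For such $W$, put

$$v_W(\rho)=\prod_{l=1}^{K-1}\min\{1,\rho/t_l\}.$$

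**Lemma 3 (Small Loss Forces Small Volume).** Let $\eta_0=(2\max\{K,\kappa\})^{-2}$. Under Assumptions 1–3, with high probability, every standard encoder with $\mathcal E(W)\le\eta_0$ satisfies

$$|M^\top We|+s|We|\asymp1\quad\text{for all unit }e\in\mathbb R^K, \tag{5}$$

$$v_W\big(\sqrt{\mathcal E(W)}\big)\gtrsim k/N. \tag{6}$$

### 4.3 Performance Guarantee for Learning a Linear Classifier

**Theorem 1.** Let Assumptions 1–3 hold, and put

$$\delta=\frac1D+\Big(\frac kN\Big)^{2/(K-c)}.$$

There is $C=C(K,\kappa)$ such that, if $N\ge CFD^2\log N$, the following holds with probability at least $1-CD^2/N$.

The optimal loss satisfies $\mathcal E^*\asymp r^2$. For every $\Lambda\ge1$ and every encoder with $\mathcal E(W)\le\Lambda\mathcal E^*$, there is $B\in\mathbb R^{K\times c}$ with $\|B\|^2\operatorname{avg}_i|H_i|^2\le C$ such that

$$\operatorname{avg}_i|e_{y_i}-B^\top H_i|^2\le C\Lambda^{K-1}\delta, \tag{7}$$

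$$\operatorname{frac}\Big\{\arg\max_y\,(B^\top Z_i)_y\ne y_i\Big\}\le C\exp\Big(-\frac1{C\Lambda^{K-1}\delta}\Big)+C\varepsilon . \tag{8}$$

If the features are redrawn with $W$ and $B$ held fixed, both bounds hold in expectation, without the term $C\varepsilon$.

**Remark.** The choice $\Lambda=1$ covers all minimizers. The choice $\Lambda=2$ covers a nonempty set even if the infimum is not attained. Once $N\ge kD^{(K-c)/2}$, the bounds become $C/D$ and $Ce^{-D/C}+C\varepsilon$, even with a single positive per node. The transformed graph may have arbitrarily many connected components.

To compare with supervised learning, define for $\Theta\in\mathbb R^{F\times c}$ the risk

$$\mathcal R(\Theta)=\operatorname{avg}_i\mathbb E|e_{y_i}-\Theta^\top h_i'|^2,$$

where $h_i'$ is computed from redrawn features. The *Gaussian model* is the case $x_i\sim N(\mu_{y_i},I)$, in the coordinates of Assumption 2. Its Fisher subspace is $\mathcal S=\operatorname{span}(\mu_1,\dots,\mu_c)=\operatorname{col}M$.

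**Theorem 2.** Fix $c,K,\kappa,k$. Consider a sequence of Gaussian models satisfying Assumptions 1–3, with

$$D\to\infty,\qquad \max_id_i/D\to1,\qquad N\ge D^K,\qquad\varepsilon\to0 .$$

If $\mathcal E(W)\le(1+o(1))\mathcal E^*$, then in probability

$$\max_{u\in\mathcal S,\ |u|=1}\operatorname{dist}(u,\operatorname{col}W)\to0,\qquad \frac{\min_B\mathcal R(WB)}{\min_\Theta\mathcal R(\Theta)}\to1 .$$

**Remark.** The denominator is the risk of the best linear graph convolution, chosen with knowledge of all labels and of the feature distribution. The encoder in the numerator has seen neither labels nor augmentations.

### 4.4 Optimality and the Role of the Encoder

**Proposition 1.** In the Gaussian model, $\mathcal R(\Theta)\ge1/(4\kappa^3D)$ for every $\Theta$. If the graph is $D$-regular, every fixed classifier $\mathbb R^F\to[c]$ applied to the $h_i'$ has expected error at least $e^{-CD}$.

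**Proposition 2.**

1. Suppose that all class sizes are multiples of $K$ and that $k<N/K$. Among arbitrary unit vectors $Z_i$, the loss has a global minimizer whose empirical distribution is the same in every class.
2. In the setting of Theorem 2, take six classes of equal size and $K=9$. Use the encoders $H_i=\operatorname{ReLU}(W^\top h_i)$, with $Z_i=0$ when $H_i=0$. With probability tending to one, for every encoder whose loss is within $o(1)$ of the infimum, every $B$ with $\|B\|^2\operatorname{avg}_i|H_i|^2=O(1)$ has squared error at least $1/36-o(1)$.

## 5 Connection with Existing Observations

Wang et al. (2023) discuss reports that untrained graph convolutions already cluster nodes by class. Concentration alone can explain this when $F$ is small. In the Gaussian model, however, a uniformly random $K$-dimensional projection retains on average a fraction $K/F$ of $|m_y|^2$, while its noise variance remains of order $1/D$. For $F\gg D$, the class means are lost in the noise. Theorem 1 allows $F$ up to order $N/(D^2\log N)$ with the same constants, so it identifies a benefit of training.

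## 6 Conclusion

For a normalized linear graph convolution, the single-pass loss selects isotropic embeddings of small volume. On large graphs this gives the optimal dependence of the downstream error on the degree, with no assumption on the transformed graph. For Gaussian features it also gives the supervised constant.

## 7 Limitation and Future Work

- Bound (1) is stated for homogeneous activations and without our non-degeneracy, width and size conditions. Our stronger conclusion uses these conditions, a linear encoder and normalization. Proposition 2 rules out a direct extension to ReLU. We do not treat the unnormalized loss or nonlinear projection heads.
- We have not optimized the dependence on $K$. Our bound reaches $O(1/D)$ only when $N$ is exponential in $K$, and we do not know whether this is necessary.
- The results concern global near-minimizers. Whether gradient descent finds one is open.

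## A Appendix: Detailed Proofs

### A.1 Proof of Lemma 1

Write $\xi_i=b_i+\zeta_i$ with $b_i=\mathbb E\xi_i$. We use three facts throughout the Appendix.

**(F1)** We have $\operatorname{avg}_i\exp(|b_i|^2/C)\le C$, because $|b_i|\le C\sqrt D\,|\hat P_i-P_{y_i}|$. Each $\zeta_i$ has sub-Gaussian norm at most $C$.

**(F2)** Each feature enters at most $\kappa D$ aggregated features. Each neighborhood meets fewer than $\kappa^2D^2$ other neighborhoods.

**(F3)** Let $j\ne i$, and condition on all features outside $\mathcal N(i)\setminus\mathcal N(j)$. Then $h_j$ is fixed, and every orthogonal projection of $\xi_i$ of dimension $\ell\le K$ has density at most $C$.

To prove (F3), we use Theorem 1 of Bobkov and Chistyakov (2014): if independent vectors in $\mathbb R^\ell$ have densities bounded by $L_1,L_2,\dots$, then their sum has density at most $(e^{-1}\sum_aL_a^{-2/\ell})^{-\ell/2}$. Apply this to the at least $D/\kappa$ remaining features, and rescale by $\sqrt D/d_i\ge1/(\kappa\sqrt D)$.

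As in Janson (2004), use (F2) to color the nodes with at most $\kappa^2D^2$ colors so that nodes of one color have disjoint neighborhoods. Within a color of size $N_a$, the $\xi_i$ are independent. The standard sub-Gaussian matrix bound and VC inequality (Vershynin, 2018, Chapters 4 and 8), whose proofs need only independence, give the following with probability $1-CN^{-2}$:

- $\|\sum\zeta_i\zeta_i^\top\|\lesssim N_a+F+\log N$, where the sum runs over the color.
- For each label and each slab $\{z:u^\top z\in I\}$, with $I$ an interval, the number of nodes of this color and label with $\xi_i$ in the slab is within $C\sqrt{N_a(F+\log N)}$ of its mean.

Sum over the colors. The first estimate and (F1) give (2). By Cauchy–Schwarz, the second shows that all slab fractions within a class are within $C\varepsilon$ of their means. Together with (F1), this gives (3).

For (4), we may assume $w\neq0$ and $\theta\le1/16$. In class $y$, write $w^\top h_i=a+u^\top\xi_i$ with $a=w^\top m_y$ and $u=sw$, and rescale so that $|a|+|u|=1$. If $|u|\ge\sqrt\theta$, the event $|a+u^\top\xi_i|<\theta$ is a slab of width at most $2\sqrt\theta$. By (F3), its fraction is at most $C(\sqrt\theta+\varepsilon)$. If $|u|<\sqrt\theta$, the event forces $|u^\top\xi_i|>1/2$, which by (2) has fraction at most $C\theta$. Sum over the classes. ∎

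### A.2 Proof of Lemma 2

Put $W_0=[B_0,Q_0/s]$ and

$$u_i=W_0^\top h_i=(e_{y_i}+sB_0^\top\xi_i,\;Q_0^\top\xi_i)\in\mathbb R^c\times\mathbb R^n .$$

These vectors are almost surely nonzero, and $\operatorname{avg}_i|u_i|^2\le C$ by (2). Let $\Pi_V$ denote orthogonal projection onto $V$.

**Step 1: every subspace detects enough nodes.** Let $\eta=\frac12\min\{1/K,1/\kappa\}$. We claim that, for a constant $\theta_0\in(0,1)$, every subspace $V$ of dimension $j\in[1,K-1]$ satisfies

$$\operatorname{frac}\{|\Pi_Vu_i|\ge\theta_0|u_i|\}\ge j/K+\eta. \tag{9}$$

Let $U_y=\operatorname{span}(e_y)\times\mathbb R^n$. Call class $y$ *visible* if some unit $z\in V$ has $|\Pi_{U_y}z|\ge K^{-1/2}$.

Suppose some class is invisible. Every coordinate vector $e$, other than the $e_y$ of visible classes, then lies in $U_{y'}$ for an invisible $y'$, so $|\Pi_Ve|^2<1/K$. Since $j=\sum_e|\Pi_Ve|^2$, at least $j$ classes are visible. Thus either all classes or at least $j$ classes are visible. In both cases they have total proportion at least $j/K+2\eta$.

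For a visible class and its vector $z$, the vector $w=W_0z$ satisfies $|w^\top m_y|+s|w|\ge|\Pi_{U_y}z|\ge K^{-1/2}$. By (4) and Markov's inequality, the nodes of visible classes satisfy $|\Pi_Vu_i|\ge\theta K^{-1/2}$ and $|u_i|\le1/\theta$, apart from a fraction $C(\sqrt\theta+\varepsilon)$. A small constant $\theta$ gives (9).

**Step 2: isotropic position.** For $\det T=1$, let $\Phi(T)=\operatorname{avg}_i\log(|Tu_i|/|u_i|)$. Let $\tau_1\ge\dots\ge\tau_K$ be the singular values of $T$, and let $V_j$ be the span of its first $j$ right singular vectors.

If $j(i)$ is the least $j$ with $|\Pi_{V_j}u_i|\ge\theta_0|u_i|$, then $|Tu_i|\ge\theta_0\tau_{j(i)}|u_i|$. Summation by parts, (9) and $\sum_j\log\tau_j=0$ give

$$\Phi(T)\ge\log\theta_0+\log\tau_K+\sum_{j<K}\Big(\frac jK+\eta\Big)\log\frac{\tau_j}{\tau_{j+1}}=\log\theta_0+\eta\log\frac{\tau_1}{\tau_K}.$$

Hence $\Phi$ has a minimizer $T_0$. Since $\Phi(I)=0$, its condition number is at most $\theta_0^{-1/\eta}$. Differentiating $\Phi(e^{tY}T_0)$ at $t=0$ gives $\operatorname{tr}(Y\Sigma(W_{\rm ref}))=0$ for every traceless symmetric $Y$. Therefore $\Sigma(W_{\rm ref})=I/K$.

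**Step 3: neighbor distances.** Let $\omega_i=|B_0^\top\xi_i|+|Q_0^\top\xi_i|$. With high probability, $\operatorname{avg}_i\omega_i^{5p}\le C$. Indeed, (F1) bounds the contribution of the $b_i$. The contribution of the $\zeta_i$ has bounded mean and, by (F2), variance at most $CD^2/N$.

For $t\ge1$ and $\rho\le2$, we claim that the embeddings with $\omega_i\le t$ can be covered by $Ct^p/v(\rho)$ sets of diameter $\rho$.

If $st\le1/2$, divide $u_i$ by its $y_i$-th coordinate, which is at least $1/2$. For each class, the results lie in a box with $c-1$ sides of length $Cst$ and $n$ sides of length $Ct$. The map $z\mapsto T_0z/|T_0z|$ is $C$-Lipschitz on this box, so

$$C(1+t/\rho)^n(1+st/\rho)^{c-1}\lesssim t^p/v(\rho)$$

sets suffice. If $st>1/2$, cover the whole sphere by $C\rho^{-p}\lesssim(st)^{c-1}\rho^{-p}\le t^p/v(\rho)$ sets. This proves the claim.

A set of diameter $\rho$ contains at most $k$ nodes with $R_i>\rho$. Since $v(\lambda r)\ge\lambda^3k/N$ for $\lambda\ge1$, we obtain

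$$\operatorname{frac}\{R_i>\lambda r\}\le Ct^p\lambda^{-3}+Ct^{-5p}.$$

Choose $t=\lambda^{1/(2p)}$ to get the stated tail bound. Integrating it gives $\mathcal E(W_{\rm ref})\le\operatorname{avg}_iR_i^2\le Cr^2$. ∎

### A.3 Proof of Lemma 3

Let $W$ be standard with $\mathcal E(W)\le\eta_0$. Then $\|\Sigma(W)-I/K\|\le\sqrt{\eta_0}$.

**Step 1: the noise cannot be small in all directions.** If $t_1<1$, then $a=W^\top m_y$ is a unit vector for some $y$. In class $y$,

$$(a^\top Z_i)^2\ge1-|Z_i-a|^2\ge1-4|H_i-a|^2 .$$

By (2), it follows that $1/K+\sqrt{\eta_0}\ge a^\top\Sigma(W) a\ge\pi_y-Ct_1^2$. Assumption 3 gives $t_1\gtrsim1$.

For $\theta\in(0,1)$, let $J_W(\theta)=\{i:\theta\le|H_i|\le1/\theta\}$. We have $\operatorname{avg}_i|H_i|^2\le C$. Together with (4) applied to $w_1$, this gives

$$\operatorname{frac}\{i\notin J_W(\theta)\}\le C(\sqrt\theta+\varepsilon). \tag{10}$$

**Step 2: proof of (5).** Put $\gamma=1/(2\sqrt K)$. For unit $e$, we have $e^\top\Sigma(W) e\ge1/(2K)$, and hence

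$$\operatorname{frac}\{|e^\top Z_i|\ge\gamma\}\ge1/(4K). \tag{11}$$

By (10) and (11), $\operatorname{avg}_i(e^\top H_i)^2\gtrsim1$. By (2), this average is at most $C(|M^\top We|+s|We|)^2$. This proves the lower bound in (5), and in particular $t_K>0$. The upper bound holds because $W$ is standard.

**Step 3: a stable count of close neighbors.** For a node set $J$, define

$$\Gamma_W(J,\gamma,\rho)=\sum_{i\in J:\ |Z_{iK}|\ge\gamma}\min\{1,n_i/k\},\qquad n_i=\#\{j\in J\setminus\{i\}:|Z_i-Z_j|\le\rho\}.$$

Inserting or deleting one point changes $\Gamma_W$ by at most a constant $C_1(K)$, whatever the values of $k$, $\gamma$ and $\rho$. To see this, consider an insertion. The new point contributes at most one. Another term changes, by $1/k$, only if its point lies within $\rho$ of the new point and previously had $n_i<k$. That ball is covered by $C$ sets of diameter $\rho$, and each contains at most $k$ such points.

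Suppose that membership of $i$ in $J$ depends only on $H_i$. By (F2), changing one feature changes $\Gamma_W$ by at most $CD$. For fixed $W$, McDiarmid's inequality therefore gives

$$\Pr\big(|\Gamma_W-\mathbb E\Gamma_W|>xN\big)\le2\exp\big(-x^2N/(CD^2)\big). \tag{12}$$

Fix a constant $\theta$ so small that, for small $\varepsilon$, the right side of (10) is at most $1/(32KC_1)$.

**Step 4: the expected count.** Fix a matrix $W$ with orthogonal columns and $1\ge t_1\ge\dots\ge t_K>0$. We claim that, for $i\ne j$,

$$\Pr\big(|H_i|\le2/\theta,\ |Z_{iK}|\ge\gamma/2,\ |Z_i-Z_j|\le3\rho\big)\le Cv_W(\rho). \tag{13}$$

Condition as in (F3), which fixes $Z_j$. If the event is still possible, choose a unit vector $z$ with $|z_K|\ge\gamma/2$ and $|z-Z_j|\le3\rho$. On the event, $H_i$ is within $12\rho/\theta$ of the line through $z$. With $\alpha_l=z_l/z_K$, it follows that

$$|H_{il}-\alpha_lH_{iK}|\le C\rho\qquad(l<K).$$

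Keep only the $\ell$ indices $l<K$ with $t_l>\rho$. If there are none, (13) is trivial. The retained expressions are affine in $\xi_i$, with coefficient vectors $s(w_l-\alpha_lw_K)$. Their Gram matrix is $\operatorname{diag}(t_l^2)+t_K^2\alpha\alpha^\top$, whose determinant is at least $\prod_{l\le\ell}t_l^2$. By (F3), the conditional probability is at most $C\rho^\ell/\prod_{l\le\ell}t_l=Cv_W(\rho)$. This proves (13).

Summing (13) over pairs gives

$$\mathbb E\,\Gamma_W(J_W(\theta/2),\gamma/2,3\rho)\le CN^2v_W(\rho)/k. \tag{14}$$

**Step 5: uniformity in $W$.** Choose a constant $\beta>0$ so that (14) is at most $N/(32K)$ whenever $v_W(\rho)\le\beta k/N$. For each dyadic $\rho\in[N^{-2},1]$, let $\mathcal W_\rho$ be the set of matrices from Step 4 that satisfy this inequality.

Since $\|W\|\le\sqrt D\le N$, the set $\mathcal W_\rho$ contains an $N^{-4}$-net of size at most $N^{CF}$. Because $F\log N=\varepsilon^2N/D^2$, inequality (12) permits a union bound. With high probability, for every $\rho$ and every net point $W'$,

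$$\Gamma_{W'}(J_{W'}(\theta/2),\gamma/2,3\rho)\le N/(16K).$$

Suppose our encoder $W$ lies in $\mathcal W_\rho$, and let $W'$ be a nearest net point. By (2), $\max_i|h_i|\le C\sqrt N$, so the outputs of $W$ and $W'$ differ by at most $CN^{-7/2}$. Small $\varepsilon$ implies large $N$. Hence $J_W(\theta)\subseteq J_{W'}(\theta/2)$, and on $J_W(\theta)$ the two embeddings differ by at most $\min\{\rho,\gamma/2\}$. It follows that $\Gamma_W(J_W(\theta),\gamma,\rho)\le N/(16K)$. Reinserting the remaining nodes gives

$$\Gamma_W([N],\gamma,\rho)\le N/(8K).$$

With $J=[N]$, the fraction of the positives of $i$ at distance greater than $\rho$ is $1-\min\{1,n_i/k\}$. By (11) with $e=e_K$, we conclude that

$$W\in\mathcal W_\rho\quad\Longrightarrow\quad\mathcal E(W)\ge\mathcal A(W)\ge\rho^2/(8K). \tag{15}$$

Let $\rho$ be the least dyadic radius in $[N^{-2},1]$ with $\rho^2>8K\mathcal E(W)$. It exists because $8K\eta_0<1$. By (15), $v_W(\rho)>\beta k/N$. Since $v_W(\rho)\le\rho/t_1\le C\rho$, this forces $\rho>2N^{-2}$. Minimality then gives $\rho\le2\sqrt{8K\mathcal E(W)}$. Finally, $v_W(\lambda x)\le\lambda^pv_W(x)$ for $\lambda\ge1$, and (6) follows. ∎

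### A.4 Proof of Theorem 1

Work on the events of Lemmas 1–3. Let $W$ be standard with $\mathcal E(W)\le\eta_0$.

The kernel of $M^\top W$ has dimension at least $n$, so (5) gives $t_n\gtrsim1$. Also, (5) gives $|We|\gtrsim1$ for all unit $e$, so $t_K\gtrsim s$. Write $t=t_{n+1}$. Then

$$v_W(\rho)\lesssim\rho^n\min\{1,\rho/t\}\min\{1,\rho/s\}^{c-2}=v(\rho)\,\frac{\max\{\rho,s\}}{\max\{\rho,t\}}\lesssim v(\rho). \tag{16}$$

By (6), $v(\sqrt{\mathcal E(W)})\gtrsim v(r)$. Since $v(\lambda r)\le\lambda^nv(r)$ for $\lambda\le1$, we get $\mathcal E(W)\gtrsim r^2$. This also holds when $\mathcal E(W)>\eta_0$, because $r<1$. With Lemma 2, $\mathcal E^*\asymp r^2$.

Now suppose $\mathcal E(W)\le\Lambda\mathcal E^*$. We may assume that $\Lambda^p\delta$ is below a small constant, since otherwise $B=0$ satisfies the claims for large $C$. If $r\ge s$, then $r=(k/N)^{1/n}$. Thus $\max\{r,s\}^2\le\delta$ in all cases, and $\mathcal E(W)\le C\Lambda r^2\le\eta_0$. By (6) and (16),

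$$\frac kN\lesssim\Lambda^{p/2}v_W(r)\lesssim\Lambda^{p/2}\,\frac kN\,\frac{\max\{r,s\}}{t}.$$

Therefore

$$t^2\le C\Lambda^{p}\delta. \tag{17}$$

Let $W_2$ consist of the last $c$ columns of $W$. Since $s\|W_2\|=t$ is small, (5) shows that $M^\top W_2$ is invertible with inverse of norm at most $C$. Set

$$B=\begin{bmatrix}0\\(M^\top W_2)^{-1}\end{bmatrix},\qquad\Theta=WB .$$

Then $\|B\|^2\operatorname{avg}_i|H_i|^2\le C$, and this product is unchanged when the standardization is undone. Moreover,

$$M^\top\Theta=I,\qquad s\|\Theta\|\le Ct,\qquad B^\top H_i=e_{y_i}+s\Theta^\top\xi_i. \tag{18}$$

Now (2) and (17) give (7). A node can be misclassified only if some coordinate of $s\Theta^\top\xi_i$ has absolute value at least $1/2$. Applying (3) to the $c$ columns of $\Theta$ gives (8). For redrawn features, use (F1) in place of (2) and (3). ∎

### A.5 Proof of Theorem 2

The hypotheses give $\delta\lesssim s^2$, $r^p=ks^{c-1}/N$ and $r/s\to0$. Also $r\ge1/N$.

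It suffices to prove convergence along a further subsequence of any subsequence. We may therefore assume that each $\pi_y$ and the matrix $B_0^\top B_0$ converge. By (F1), we may also assume that the empirical law of $B_0^\top b_i$ in each class converges weakly to a law with all moments finite.

**Step 1: parametrization.** Take $W$ standard. By (5), it has rank $K$. By (17) and (18), $\operatorname{col}W$ contains the columns of a matrix $\Theta$ with $M^\top\Theta=I$ and $\|\Theta\|\le C$.

Let the columns of $Q$ be an orthonormal basis of the $n$-dimensional space $\operatorname{col}W\cap\mathcal S^\perp$. Write $\Theta-QQ^\top\Theta=B_0+E$. The columns of $E$ are orthogonal to $\mathcal S$ and to $\operatorname{col}Q$, and

$$W=[B_0+E,\;Q/s]\,T^\top,\qquad\|E\|,\|T\|,\|T^{-1}\|\le C. \tag{19}$$

The bounds on $T$ hold because both $W$ and $[B_0+E,Q/s]$ satisfy (5). The reference encoder has the form (19) with $E=0$. Our aim is to show that $\Psi=E^\top E\to0$.

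For deterministic parameters in (19), $Z_i=Tu_i/|Tu_i|$ with $u_i=(e_{y_i}+s\alpha_i,g_i)$. For each $i$, the vectors $\alpha_i$ and $g_i$ are independent, and

$$\alpha_i\sim N\Big(B_0^\top b_i,\ \tfrac D{d_i}(B_0^\top B_0+\Psi)\Big),\qquad g_i\sim N\Big(0,\tfrac D{d_i}I_n\Big).$$

Let $f_{y,\Psi}$ be the limiting density of $\alpha_i$, with coordinate $y$ deleted, for a uniformly random node of class $y$. Then

$$f_{y,\Psi}=f_{y,0}*N(0,\Psi_{-y}), \tag{20}$$

where $\Psi_{-y}$ is $\Psi$ without row and column $y$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$.

In Steps 2 and 3, take any deterministic sequence of parameters along which $(T,\Psi)$ converges, and use the same letters for the limit.

**Step 2: local density.** Fix $y$. A vector with positive $y$-th coordinate has a unique expression $(1+s\tau)(e_y+sa,g)$ with $a_y=0$. Call $(a,g)\in\mathbb R^{c-1}\times\mathbb R^n$ the chart coordinates of its direction. The chart coordinates of $u_j$ have sub-probability density

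$$q_j(a,g)=\int_{1+s\tau>0}(1+s\tau)^p\,\varphi_j\big(\tau e_y+(1+s\tau)a,\ (1+s\tau)g\big)\,d\tau, \tag{21}$$

where $\varphi_j$ is the density of $(\alpha_j+(e_{y_j}-e_y)/s,\ g_j)$. This is a Gaussian density with covariance $\asymp I$, whose $y$-th coordinate has mean $\tau_j=O(1/s)$. The integrand is at most $C(1+s|\tau|)^pe^{-(\tau-\tau_j)^2/C}$, so $q_j\le C$ everywhere.

Restrict $(a,g)$ to a compact set, and first consider nodes with $|b_j|\le L$.

- If $y_j=y$, dominated convergence shows that $q_j$ differs by a uniform $o(1)$ from the density of $((\alpha_j)_{-y},g_j)$.
- If $y_j\ne y$, then $q_j\to0$ uniformly. The range $|\tau-\tau_j|>1/s$ is negligible. In the remaining range, coordinate $y_j$ of the argument of $\varphi_j$ is bounded, while its mean is $1/s+O(1)$.

By (F1), the nodes with $|b_j|>L$ contribute $O(L^{-2})$ to $\operatorname{avg}_jq_j$. Hence, locally uniformly,

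$$\operatorname{avg}_jq_j(a,g)\to\pi_yf_{y,\Psi}(a)\varphi(g). \tag{22}$$

The same argument and Scheffé's lemma show that the chart coordinates of a random node of class $y$ converge in total variation to the density $f_{y,\Psi}\varphi$.

We also need a conditional bound. Condition on the features outside $\mathcal N(j)\setminus\mathcal N(l)$, where $l\ne j$. Formula (21) still applies, with a Gaussian of covariance $\asymp I$. Outside an event of probability $N^{-3}$, its mean has moved by at most $\log N$. The conditional chart density is then at most $C(\log N)^p$.

**Step 3: limit of the positive term.** Let $j_{y,T}(g)$ be the Jacobian at $a=0$ of the map

$$(a,g)\mapsto T(e_y+a,g)/|T(e_y+a,g)| .$$

It is positive and bounded. Let $\omega$ be the volume of the unit ball in $\mathbb R^p$.

Fix $x>0$ and a node $i$ of class $y$ with chart coordinates $(a,g)$ in a compact set. The ball of radius $xr$ about $Z_i$ has chart diameter $O(r/s)=o(1)$ and chart volume

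$$(1+o(1))\frac{\omega(xr)^p}{s^{c-1}j_{y,T}(g)}=(1+o(1))\frac{k\omega x^p}{N\,j_{y,T}(g)} .$$

By the conditional bound, the expected number of other nodes in this ball whose neighborhoods meet $\mathcal N(i)$ is $O(D^2(\log N)^p/N)=o(1)$. The remaining nodes are jointly independent of $Z_i$. Given $Z_i$, each lies in the ball with probability $O(1/N)$. By (22), their expected number tends to $k\omega x^p\iota$, where

$$\iota=\pi_yf_{y,\Psi}(a)\varphi(g)/j_{y,T}(g).$$

We apply the Chen–Stein bound (Arratia et al., 1989). Suppose each indicator $I_j$ is independent of the family of indicators outside an index set $\mathcal B_j\ni j$. Then the total variation distance from $\sum_jI_j$ to the Poisson law of the same mean is at most

$$2\sum_j\sum_{l\in\mathcal B_j}\mathbb EI_j\,\mathbb EI_l+2\sum_j\sum_{l\in\mathcal B_j\setminus\{j\}}\mathbb E[I_jI_l].$$

By (F2) and the conditional bound, this is $O(D^2(\log N)^p/N)=o(1)$. Thus the number of other nodes in the ball converges in law to $\operatorname{Poi}(k\omega x^p\iota)$.

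Define the truncated positive term

$$\mathcal A_\lambda(W)=\frac1{Nk}\sum_i\sum_{j\in S_i}\min\Big\{\frac{|Z_i-Z_j|^2}{r^2},\lambda^2\Big\}=\int_0^\lambda2x\Big(1-\frac{\Gamma_W([N],0,xr)}N\Big)dx .$$

By bounded convergence,

$$\mathbb E\mathcal A_\lambda\to\mathcal J_\lambda(T,\Psi):=\int_0^\lambda2x\,\mathbb E\Big(1-\frac{\operatorname{Poi}(k\omega x^p\iota)}k\Big)_+dx,$$

where $y\sim\pi$ and $(a,g)\sim f_{y,\Psi}\varphi$. The limit is continuous in $(T,\Psi)$. Since the sequence of parameters was arbitrary, the convergence is uniform over (19).

Let $\lambda\uparrow\infty$ and rescale $x$ by $\iota^{-1/p}$. With $q=1-2/p\in(0,1)$, this gives

$$\mathcal J_\lambda\uparrow\mathcal J(T,\Psi)=C_{k,p}\sum_y\pi_y^q\Big(\int f_{y,\Psi}^q\Big)\Big(\int\varphi^qj_{y,T}^{2/p}\Big), \tag{23}$$

where $0<C_{k,p}<\infty$. The integrals are finite by Hölder's inequality, because the densities have all moments.

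**Step 4: uniform convergence.** By the stability of $\Gamma_W$, changing one feature changes $\mathcal A_\lambda$ by at most $C\lambda^2D/N$. It changes $\Sigma(W)$ by at most $CD/N$. Take an $N^{-4}$-net of the parameters $(E,Q,T)$ in (19), of size $N^{CF}$. Since $\varepsilon\to0$, McDiarmid's inequality shows that, with probability tending to one, both statistics are within $o(1)$ of their means throughout the net.

Passing to a nearest net point moves each $H_i$ by $O(N^{-3})=o(r)$. By (2), $|H_i|\gtrsim1$ outside a fraction $O(s^2)$ of the nodes, uniformly over (19). The exceptional nodes affect $\mathcal A_\lambda$ by $O(\lambda^2s^2)$ and $\Sigma(W)$ by $O(s^2)$. All other embeddings move by $o(r)$. Therefore, in probability and uniformly over (19),

$$\mathcal A_\lambda(W)-\mathcal J_\lambda(T,\Psi)\to0,\qquad\Sigma(W)-\Sigma_\infty(T)\to0. \tag{24}$$

Here $\Sigma_\infty(T)$ is the second moment of $Tu/|Tu|$, for $u=(e_y,g)$ with independent $y\sim\pi$ and $g\sim\varphi$.

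**Step 5: comparison with the reference encoder.** Pass to a subsequence on which, almost surely, (24) holds for all integers $\lambda$ and the events of Lemmas 1–3 eventually hold. Fix such an outcome, and take any limit point $(T,\Psi,T_0)$ of the parameters of $W$ and $W_{\rm ref}$. The tail bound in Lemma 2 gives

$$\mathcal A_\lambda(W)\le\frac{\mathcal E(W)}{r^2}\le(1+o(1))\big(\mathcal A_\lambda(W_{\rm ref})+C\lambda^{-1/2}\big).$$

Taking limits and then letting $\lambda\to\infty$ yields $\mathcal J(T,\Psi)\le\mathcal J(T_0,0)$. Since $\mathcal E(W)\to0$, we also have $\Sigma_\infty(T)=\Sigma_\infty(T_0)=I/K$.

We now use the standard uniqueness argument for isotropic position. Write $T=\sigma Oe^YT_0$, with $\sigma>0$, $O$ orthogonal, and $Y$ symmetric and traceless. The function $t\mapsto\mathbb E\log|e^{tY}T_0u|$ is convex, and its derivative vanishes at $0$ and at $1$. The integrand is strictly convex unless $T_0u$ is an eigenvector of $Y$. Hence $T_0u$ is almost surely an eigenvector.

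Since $g$ has a density, each space $T_0U_y$, with $U_y$ as in A.2, lies in a single eigenspace. These spaces intersect nontrivially and span $\mathbb R^K$, so $Y$ is scalar and thus zero. Consequently $j_{y,T}=j_{y,T_0}$, and

$$\mathcal J(T,\Psi)\le\mathcal J(T,0). \tag{25}$$

By (20) and strict concavity of $x\mapsto x^q$, we have $\int f_{y,\Psi}^q\ge\int f_{y,0}^q$. Equality requires almost all translates of $f_{y,0}$ under $N(0,\Psi_{-y})$ to coincide. A probability density has no nonzero period, so equality requires $\Psi_{-y}=0$. By (23) and (25), this holds for every $y$. As $c\ge2$, the positive semidefinite matrix $\Psi$ has zero diagonal and hence vanishes. Thus $\|E\|\to0$ in probability.

**Step 6: conclusion.** Every $u\in\mathcal S$ equals $B_0M^\top u$, so its distance from $\operatorname{col}W$ is at most $C\|E\||u|$. This proves the first claim.

For the second, the Gaussian model gives

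$$\mathcal R(\Theta)=\operatorname{avg}_i|e_{y_i}-\Theta^\top\mathbb Eh_i|^2+(\operatorname{avg}_id_i^{-1})\|\Theta\|_F^2. \tag{26}$$

Since $\mathbb Eh_i\in\mathcal S$, the minimizer has the form $\Theta^*=B_0G$. From $\mathcal R(\Theta^*)\le\mathcal R(B_0)\le C/D$ and (26), we get $\|G\|\le C$. The columns of $(B_0+E)G$ lie in $\operatorname{col}W$, and

$$\mathcal R((B_0+E)G)=\mathcal R(\Theta^*)+(\operatorname{avg}_id_i^{-1})\|EG\|_F^2=\mathcal R(\Theta^*)+o(1/D).$$

Proposition 1 gives $\mathcal R(\Theta^*)\gtrsim1/D$, which completes the proof. ∎

### A.6 Proof of Proposition 1

Identity (26) holds in every Gaussian model, and $|\mathbb Eh_i|\le\kappa$. If $\|\Theta\|\le1/(2\kappa)$, its first term is at least $1/4$. Otherwise its second term is at least $1/(4\kappa^3D)$.

For a regular graph, form at least $N/K$ disjoint pairs consisting of a node of class 1 and a node of class 2. The two aggregated features of a pair are Gaussian with covariance $I/D$, and their means are at most $2\kappa$ apart. By the Neyman–Pearson lemma, their error probabilities sum to at least $2\Pr(N(0,1)>\kappa\sqrt D)$. Summing over pairs proves the claim. ∎

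### A.7 Proof of Proposition 2

**Part 1.** Divide each class equally among the $K$ coordinate vectors. Then $\Sigma=I/K$. Every node shares its embedding with at least $k$ others, so $\mathcal A=0$. Thus $\mathcal E=0$, which is the least possible value.

**Part 2.** All statements below hold with probability tending to one. We first construct a ReLU encoder with loss $-2+1/9+o(1)$.

Let $a_i=B_0^\top h_i$ and $g_i=z^\top h_i/s$, for a fixed unit vector $z\perp\mathcal S$. By (2), $|a_i-e_{y_i}|\le D^{-2/5}$ for all but $o(N)$ nodes. By (F2) and Chebyshev's inequality, the empirical law of $g_i$ in each class tends to $N(0,1)$. Choose $t$ with $\Pr(N(0,1)>t)=1/3$. For $Y\subseteq[6]$, define the following linear functions of $h_i$:

$$\ell_i=g_i-t\sum_ba_{ib},\qquad \psi_i(Y)=D^{1/4}\sum_{b\notin Y}a_{ib}.$$

Outside $o(N)$ nodes, $\ell_i=g_i-t+o(1)$, and $\psi_i(Y)$ is $o(1)$ if $y_i\in Y$ and tends to infinity otherwise. Use the nine pre-activations

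$$-\ell_i-\psi_i(\{y\})\quad(y\in[6]),\qquad \ell_i-\psi_i(Y)\quad(Y=\{1,2\},\{3,4\},\{5,6\}).$$

All but $o(N)$ nodes activate exactly one neuron. Each neuron is active on a fraction $1/9+o(1)$ of the nodes, because $\frac16\cdot\frac23=\frac13\cdot\frac13=\frac19$. This gives the stated loss.

For any ReLU encoder, let $\varrho=\operatorname{tr}\Sigma$ be the fraction of nonzero outputs. Then

$$\mathcal L\ge-2\varrho+\varrho^2/9+\|\Sigma-\varrho I/9\|_F^2 .$$

A near-minimizer must therefore have $\varrho\to1$ and $\Sigma\to I/9$. Its embeddings are nonnegative, and the sum of the off-diagonal entries of $\Sigma$ tends to zero. Hence all but $o(N)$ embeddings are within $o(1)$ of a coordinate vector. This defines nine cells, each of proportion $1/9+o(1)$.

Let $\|B\|^2\operatorname{avg}_i|H_i|^2=O(1)$. By Markov's inequality, outside $o(N)$ nodes, the predictions in cell $l$ lie within $o(1)$ of $\operatorname{span}(B^\top e_l)$. A line through the origin has squared distance less than $1/2$ from at most one of $e_1,\dots,e_6$. If there is such a vector, say that the cell serves the corresponding class.

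With nine cells and six classes, some class is served by at most one cell. A fraction at least $1/6-1/9-o(1)$ of all nodes thus has squared error at least $1/2-o(1)$. The average squared error is at least $1/36-o(1)$. ∎
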